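\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{\bf Factor adjusted feature screening for non-Euclidean responses: a short proof via the hat matrix}
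\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Factor adjusted Fr\'echet screening scores each of $p$ correlated predictors by what it adds to a regression of a metric-space response on estimated latent factors. Xu, Cai, Shi, Guo and Hu (2026) obtained a uniform error rate for these scores, and from it the sure screening property, conditional on a curvature event for an oracle estimator. We give a short, self-contained proof of their theorem. It uses a subset of their assumptions: a bounded response space with polynomial covering numbers, population criteria with uniform growth of order $\beta_1>1$, and a sub-Gaussian factor model with a fixed, consistently estimated number of pervasive factors. The proof compares the feasible criterion directly with the population criterion, using one union bound, one matrix inequality and a trace identity for the hat matrix. It needs neither the oracle estimator nor the curvature event. When $p\to\infty$ and $\log p=o(n)$, a small variation gives the faster rate $\{\sqrt{\log(np)/n}+1/\sqrt p\}^{\min\{1,1/(\beta_1-1)\}}$.

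\medskip
\noindent\textbf{Keywords:} Factor model; Fr\'echet regression; Hat matrix; Sure screening.

\section{Introduction}

An imaging-genetics study may record, for each subject, the distribution of voxel intensities in a brain region together with several hundred thousand genetic markers. The response then lies in a metric space, and the predictors are both numerous and strongly correlated. Most predictors have to be discarded before a regression is fitted, and one wants a guarantee that the relevant ones survive.

The global Fr\'echet regression of \citet{PM19} extends least squares to such responses. Sure independence screening \citep{FL08} has been combined with Fr\'echet regression by \citet{Tian25} and \citet{Yan25}. For Euclidean responses, correlation among the predictors can be handled by first estimating latent factors \citep{Wang12,FKW20}. \citet{Xu26} brought the two ideas together. They score the $k$th predictor by $\Delta_k$, the gain in the Fr\'echet coefficient of determination when its idiosyncratic component is added to the factors. Their main result, Theorem~3.1, bounds $\max_k|\widehat\Delta_k-\Delta_k|$ and deduces sure screening.

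Their analysis passes through an oracle estimator that observes the latent variables. It has three parts. The first is an exponential tail bound for the oracle coefficient of determination, under global and local entropy conditions. The second is uniform recovery of the factors and idiosyncratic components, from assumed entrywise rates for sample eigenvectors. The third is a comparison of oracle and feasible minimizers, on an event $E_n$ where the oracle criteria are curved. This description follows their main text; the details are in a supplement that we have not seen. We know of no other proof.

Two observations allow us to bypass all three parts. At the sample points, the regression weights are the entries of a hat matrix, which depends only on a column space. That space contains the observed $k$th predictor exactly, so a single bound on the factor space serves all $p$ regressions. Moreover, the coefficient of determination is an average over the sample, so it is enough to control the hat matrix in Frobenius norm. A trace identity does this without perturbing any inverse.

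The paper makes three contributions. First, it proves the theorem of \citet{Xu26} from Bernstein's inequality and linear algebra, without chaining or peeling. Second, it shows that the event $E_n$, the local entropy condition and the eigenvector rates can be dropped from the hypotheses. Third, under the remaining hypotheses, it raises the exponent of the rate from $1/\beta_1$ to $\min\{1,1/(\beta_1-1)\}$, where $\beta_1$ is the growth order of the population criteria.

Several ingredients are borrowed. The closest earlier argument is that of \citet{SH23}, who bound the effect of a perturbed design on a Fr\'echet regression fit through a growth condition. They compare two sample fits and assume growth of the sample criteria as well. Lemma~\ref{lem:pca} is a form of the consistency of principal components \citep{BN02}. Its proof uses matrix norms as in \citet{BN23}, and multiplies by a spectral projection as in \citet{DK70}. Dividing increments by distance, as we do for Theorem~\ref{thm:fast}, is a standard device in M-estimation \citep{vdG00}. The exponent $1/(\beta_1-1)$ is familiar from \citet{PM19}.

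Section~\ref{sec:review} recalls global Fr\'echet regression. Section~\ref{sec:method} describes the procedure and states the results, and Section~\ref{sec:conclusion} concludes. Complete proofs follow in the Supplementary Material, which is included below.

\section{Review of global Fr\'echet regression}
\label{sec:review}

Let $Y$ take values in a metric space $(\Omega,d)$, and let $Z\in\R^q$ have mean $\mu_Z$ and invertible covariance $\Sigma_Z$. Following \citet{PM19}, put
\begin{gather*}
s(z,t)=1+(z-\mu_Z)^\top\Sigma_Z^{-1}(t-\mu_Z),\qquad M(\omega,t)=\E[s(Z,t)d^2(Y,\omega)],\\
m_\oplus(t)=\arg\min_{\omega\in\Omega}M(\omega,t),\qquad
V_\oplus=\inf_{\omega\in\Omega}\E d^2(Y,\omega),\qquad
R^2_\oplus=1-\frac{\E d^2(Y,m_\oplus(Z))}{V_\oplus}.
\end{gather*}
For a sample $(Y_i,Z_i)_{i\le n}$, the versions $\widehat s$, $\widehat M$, $\widehat m_\oplus$, $\widehat V_\oplus$ and $\widehat R^2_\oplus$ replace every expectation by a sample average, including those in $\mu_Z$ and $\Sigma_Z$.

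Let $\bH$ be the hat matrix, that is, the orthogonal projection of $\R^n$ onto the column space of the matrix with rows $(1,Z_i^\top)$. If $\mathbf C$ has rows $(Z_i-\bar Z)^\top$, then $\bH=n^{-1}\mathbf 1\mathbf 1^\top+\mathbf C(\mathbf C^\top\mathbf C)^{-1}\mathbf C^\top$. Hence $\bH_{ji}=\widehat s(Z_i,Z_j)/n$, and
\begin{equation}
\label{eq:hat}
\widehat M(\omega,Z_j)=\sum_{i=1}^n\bH_{ji}\,d^2(Y_i,\omega).
\end{equation}

We keep the labels of \citet{Xu26} for the assumptions, and list only the parts that we use.
\begin{itemize}
\item[(A1)] $D=\operatorname{diam}(\Omega)<\infty$, and $V_\oplus\ge v$ for a constant $v>0$.
\item[(A3)] The minimizers $m_\oplus(t)$ and, almost surely, $\widehat m_\oplus(t)$ exist and are unique. For each $\epsilon>0$ there is $\gamma(\epsilon)>0$ such that $M(\omega,t)-M(m_\oplus(t),t)\ge\gamma(\epsilon)$ whenever $t\in\R^q$ and $d(\omega,m_\oplus(t))>\epsilon$.
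\item[(A4)] For some $\eta_1,C_1>0$ and $\beta_1>1$, we have $M(\omega,t)-M(m_\oplus(t),t)\ge C_1d(\omega,m_\oplus(t))^{\beta_1}$ whenever $t\in\R^q$ and $d(\omega,m_\oplus(t))<\eta_1$.
\item[(A5)] The covering numbers $N(\cdot)$ of $\Omega$ satisfy $\int_0^1\sqrt{\log N(x\epsilon)}\,dx\le a_\Omega+b_\Omega\sqrt{\log(1/\epsilon)}$ for $0<\epsilon\le1$.
\end{itemize}
These have three immediate consequences. We may take $\eta_1<\infty$. With $c_\star=\min\{C_1,\gamma(\eta_1/2)/D^{\beta_1}\}$, assumptions (A3) and (A4) give global growth:
\begin{equation}
\label{eq:growth}
M(\omega,t)-M(m_\oplus(t),t)\ge c_\star\,d(\omega,m_\oplus(t))^{\beta_1}\qquad\text{for all }\omega\in\Omega,\ t\in\R^q.
\end{equation}
Since $N(\epsilon)\le N(x\epsilon)$ for $x\le1$, assumption (A5) gives
\begin{equation}
\label{eq:cover}
\log N(\epsilon)\le 2a_\Omega^2+2b_\Omega^2\log(1/\epsilon).
\end{equation}
Finally, (A1) and the triangle inequality give
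\begin{equation}
\label{eq:lip}
|d^2(y,\omega)-d^2(y,\omega')|\le 2D\,d(\omega,\omega').
\end{equation}

\section{Methodologies}
\label{sec:method}

\subsection{The screening procedure}

The procedure is that of \citet{Xu26}. Let $(Y_i,f_i,u_i)$, $i\le n$, be independent copies of $(Y,f,u)\in\Omega\times\R^K\times\R^p$, with $K$ fixed. We observe $Y_i$ and $X_i=\bB f_i+u_i$, where $\bB$ is a nonrandom $p\times K$ matrix. Stacking rows gives $\bX=\bF\bB^\top+\bU$.

Write $u^{(k)}$ for the $k$th coordinate of $u$. Set $Z_0=f$ and $Z_k=(f^\top,u^{(k)})^\top$ for $1\le k\le p$, with sample values $Z_{ik}$. The regression of $Y$ on $Z_k$ defines $M_k$, $m_{\oplus,k}$ and $R^2_{\oplus,k}$. The utilities and the active set are
\[
\Delta_k=R^2_{\oplus,k}-R^2_{\oplus,0},\qquad \calM=\{1\le k\le p:\Delta_k>0\}.
\]

The columns of $\widehat\bF/\sqrt n$ are $\widehat K$ leading orthonormal eigenvectors of $\bX\bX^\top$. Let $\widehat\bP$ be the orthogonal projection onto their span, and let $\widehat\bU=(\bI-\widehat\bP)\bX$. The feasible predictors are $\widehat Z_{i0}=\widehat f_i$ and $\widehat Z_{ik}=(\widehat f_i^\top,\widehat u_{ik})^\top$. The sample regression on $\widehat Z_{ik}$ defines $\widehat M_k$, $\widehat m_{\oplus,k}$ and $\widehat R^2_{\oplus,k}$. For a threshold $\tau_{n,p}>0$, put
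\[
\widehat\Delta_k=\widehat R^2_{\oplus,k}-\widehat R^2_{\oplus,0},\qquad
\widehat\calM=\{1\le k\le p:\widehat\Delta_k\ge\tau_{n,p}\}.
\]

\subsection{Theoretical results}

The remaining assumptions concern the factor model, the dimension and the signal.
\begin{itemize}
\item[(B1)] $\P(\widehat K=K)\to1$.
\item[(B2)] The coordinates of $f$ and $u$ have mean zero and uniformly bounded sub-Gaussian norms. Also $\E ff^\top=\bI_K$ and $\E fu^\top=0$.
\item[(B3)] For some $\kappa,\Upsilon>0$, we have $\lambda_{\min}(\bB^\top\bB)\ge\kappa p$ and $\|\bB\|_{\max}\le\Upsilon$, and the eigenvalues of $\Sigma_u=\E uu^\top$ lie in $[\kappa,1/\kappa]$.
\item[(C1$'$)] $p\to\infty$ and $\log p=o(n)$.
\item[(C2)] $\min_{k\in\calM}\Delta_k>2\tau_{n,p}$.
\item[(C3)] $\Delta_{\mathrm{rank}}=\min_{k\in\calM}\Delta_k-\max_{k\notin\calM}\Delta_k>0$.
\end{itemize}
All constants in the (A) and (B) assumptions, including $\gamma(\epsilon)$, are independent of $k$, $n$ and $p$. Define
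\[
\epsilon_{n,p}=\sqrt{\frac{\log(np)}{n}},\qquad \delta_{n,p}=\epsilon_{n,p}+\frac1{\sqrt p}.
\]
Both tend to zero under (C1$'$).

\begin{theorem}
\label{thm:main}
Assume (A1) and (A3)--(A5) for each of $Z_0,\dots,Z_p$, together with (B1)--(B3) and (C1$'$). Then
\begin{equation}
\label{eq:main}
\max_{1\le k\le p}|\widehat\Delta_k-\Delta_k|=\Op\big(\delta_{n,p}^{1/\beta_1}\big).
\end{equation}
If also (C2) holds and $\delta_{n,p}^{1/\beta_1}=o(\tau_{n,p})$, then $\P(\widehat\calM=\calM)\to1$, and in particular $\P(\calM\subseteq\widehat\calM)\to1$. If (C3) holds and $\delta_{n,p}^{1/\beta_1}=o(\Delta_{\mathrm{rank}})$, then $\P(\min_{k\in\calM}\widehat\Delta_k>\max_{k\notin\calM}\widehat\Delta_k)\to1$.
\end{theorem}

This contains Theorems~3.1 and~3.2 of \citet{Xu26}. Their (A) and (B) assumptions include ours, and their condition (C1), namely $\log p=o(\sqrt n)$ and $\log n=o(p)$, implies (C1$'$). Their conclusions are stated with the rate
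\[
r_{n,p}=\left(\sqrt{\frac{\log(np)}{p}}+\sqrt{\frac{(\log p)\log(np)}{n}}\right)^{1/\beta_1},
\]
which is at least $\delta_{n,p}^{1/\beta_1}$ once $p\ge3$. They are also conditional on the event $E_n$ described below, which we read as meaning that they hold on $E_n$. Our conclusions are unconditional, so they hold on $E_n$. They also hold under $\P(\,\cdot\mid E_n)$ whenever $\liminf\P(E_n)>0$.

\begin{remark}
\label{rem:En}
Let $\widetilde M_k$ and $\widetilde m_{\oplus,k}$ be the sample criterion and fit computed from the unobserved $Z_{ik}$. Given $\eta_0,c_0,\delta_0>0$, the event $E_n$ requires the following for all $j\le n$, $0\le k\le p$ and $\omega\in\Omega$, with $\rho=d(\omega,\widetilde m_{\oplus,k}(Z_{jk}))$. The excess of $\widetilde M_k(\omega,Z_{jk})$ over its minimum is at least $c_0\rho^{\beta_1}$ if $\rho<\eta_0$, and is greater than $\delta_0$ otherwise.

This event is an alternative to population growth. If (A4) and the separation inequality in (A3) are deleted from Theorem~\ref{thm:main}, then \eqref{eq:main} still holds on $E_n$, and so do its consequences. The result of \citet{Xu26} is therefore covered whether or not $\gamma(\epsilon)$ is counted among the constants that they require to be uniform in $k$.
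\end{remark}

The same lemmas, applied to a different class of functions, give a better exponent.

\begin{theorem}
\label{thm:fast}
Under the assumptions of Theorem~\ref{thm:main}, all its conclusions hold with the exponent $1/\beta_1$ replaced throughout by $\min\{1,1/(\beta_1-1)\}$.
\end{theorem}

For quadratic growth, $\beta_1=2$, the error is thus $\Op(\delta_{n,p})$. This rate is at most the square of $r_{n,p}$.

\section{Concluding remarks}
\label{sec:conclusion}

The metric space enters the proof only through \eqref{eq:growth}--\eqref{eq:lip} and the bounds in (A1). Everything else concerns ordinary least squares applied to bounded functions of $Y$. We do not use the tail bound in Theorem~2.1 of \citet{Xu26}, and we do not reprove it. Nor do we use their assumption (B4), or correct specification of the regressions.

Assumption (A5) makes $\Omega$ totally bounded, so our results say nothing about unbounded response spaces. We also make no claim that the rate in Theorem~\ref{thm:fast} is optimal.

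\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{S.1\quad Ancillary lemmas}

We work on the event $\widehat K=K$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_\Fr$ the Frobenius norm, and $\Pn$ the sample average. \emph{An $\Op$ bound for a quantity indexed by $k$ is always a bound for its maximum over $0\le k\le p$.}

Let $\sigma_k^2=\E(u^{(k)})^2\ge\kappa$. Standardize the predictors by setting
\[
W_0=(1,f^\top)^\top,\qquad W_k=(1,f^\top,u^{(k)}/\sigma_k)^\top.
\]
Let $\nu_k\le K+2$ be the dimension of $W_k$, let $W_{ik}$ be its sample values, and let $\bA_k$ be the $n\times\nu_k$ matrix with rows $W_{ik}^\top/\sqrt n$. By (B2), $Z_k$ is centered with diagonal covariance. Hence $\E W_kW_k^\top=\bI$ and
\begin{equation}
\label{eq:pop}
M_k(\omega,Z_{jk})=W_{jk}^\top\,\E[W_k\,d^2(Y,\omega)].
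\end{equation}

Call a class $\calG$ of functions on $\Omega$, possibly depending on $n$, \emph{small} if it has two properties. Its members are bounded in absolute value by a constant $G$. Each member is within $O(1/n)$, in supremum norm, of a finite subclass $\calG_n$ with $\log|\calG_n|=O(\log n)$. By \eqref{eq:cover} and \eqref{eq:lip}, the class $\{d^2(\cdot,\omega):\omega\in\Omega\}$ is small.

\begin{lemma}
\label{lem:moments}
If $\calG$ is small, then each of the following is $\Op(\epsilon_{n,p})$:
\begin{gather*}
\|\bA_k^\top\bA_k-\bI\|_\Fr,\qquad \|n^{-1}\bU^\top\bU-\Sigma_u\|_{\max},\\
|(\Pn-\E)\,d^2(Y,m_{\oplus,k}(Z_k))|,\qquad \sup_{g\in\calG}\|(\Pn-\E)\,W_kg(Y)\|.
\end{gather*}
\end{lemma}

\begin{proof}
Make one list of the coordinates of $u$, the coordinates of all the $W_k$, the variables $d^2(Y,m_{\oplus,k}(Z_k))$, and the variables $g(Y)$ for $g\in\calG_n$. Its length $L$ satisfies $\log L=O(\log(np))$, and its members have uniformly bounded sub-Gaussian norms.

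A product of two such variables $\xi,\zeta$ is sub-exponential. Bernstein's inequality \citep[Lemma~2.7.7, Exercise~2.7.10 and Corollary~2.8.3]{V18} therefore gives
\[
\P\{|(\Pn-\E)\xi\zeta|\ge x\}\le2\exp(-cnx^2),\qquad 0<x\le1,
\]
where $c>0$ depends only on the bound for the norms. Take $x$ to be a large constant times $\epsilon_{n,p}$, and sum over the $L^2$ pairs. This proves all four bounds, the last with $\calG_n$ in place of $\calG$.

Replacing $g$ by its approximation in $\calG_n$ changes the last quantity by at most $O(1/n)(\Pn+\E)\|W_k\|$. This is $\Op(1/n)$, because $\Pn\|W_k\|^2=\tr(\bA_k^\top\bA_k)=\Op(1)$ and $\E\|W_k\|^2=\nu_k$.
\end{proof}

\begin{lemma}
\label{lem:pca}
Let $\bQ=\bI-\widehat\bP$. Then $\|\bQ\bF\|/\sqrt n=\Op(\delta_{n,p})$.
\end{lemma}

\begin{proof}
The norm $\|\bQ\bX\|$ is the $(K+1)$th singular value of $\bX$, which is the distance in operator norm from $\bX$ to the matrices of rank at most $K$. Hence $\|\bQ\bX\|\le\|\bU\|$. Since $\bQ$ commutes with $\bX\bX^\top$, we also have $\|\bQ\bX\bX^\top\|=\|\bQ\bX\|^2\le\|\bU\|^2$. Substituting $\bF\bB^\top=\bX-\bU$ twice gives
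\[
\bQ\bF\bB^\top\bB\bF^\top=\bQ\bX\bX^\top-\bQ\bX\bU^\top-\bQ\bU\bB\bF^\top.
\]
Take norms and use $\lambda_{\min}(\bB^\top\bB)\ge\kappa p$ to get
\begin{equation}
\label{eq:pca}
\kappa p\,\lambda_{\min}^{1/2}(\bF^\top\bF)\,\|\bQ\bF\|\le2\|\bU\|^2+\|\bU\bB\|\,\|\bF\|.
\end{equation}
By Lemma~\ref{lem:moments}, $\bF^\top\bF/n\to\bI$ in probability, and
\[
\|\bU\|^2\le n\|\Sigma_u\|+np\,\|n^{-1}\bU^\top\bU-\Sigma_u\|_{\max}=\Op(n+np\,\epsilon_{n,p}).
\]
Also $\E\|\bU\bB\|_\Fr^2=n\tr(\bB^\top\Sigma_u\bB)\le npK\Upsilon^2/\kappa$, so $\|\bU\bB\|=\Op(\sqrt{np})$. Dividing \eqref{eq:pca} by $np$ gives $\|\bQ\bF\|/\sqrt n=\Op(1/p+\epsilon_{n,p}+1/\sqrt p)$.
\end{proof}

Let $\bH_k$ be the hat matrix of the feasible predictors $\widehat Z_{1k},\dots,\widehat Z_{nk}$.

\begin{lemma}
\label{lem:hat}
$\|\bH_k-\bA_k\bA_k^\top\|_\Fr=\Op(\delta_{n,p})$. Moreover, with probability tending to one every $\bH_k$ has rank $\nu_k$, so all the feasible weights are well defined.
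\end{lemma}

\begin{proof}
For any orthogonal projection $\bH$ of $\R^n$ and any $n\times\nu$ matrix $\bA$,
\begin{equation}
\label{eq:identity}
\|\bH-\bA\bA^\top\|_\Fr^2+(\nu-\rank\bH)=\|\bA^\top\bA-\bI\|_\Fr^2+2\|(\bI-\bH)\bA\|_\Fr^2.
\end{equation}
Indeed, both sides expand to $\nu-2\tr(\bA^\top\bH\bA)+\|\bA^\top\bA\|_\Fr^2$. Apply this to $\bH_k$ and $\bA_k$, noting that $\nu_k-\rank\bH_k$ is a nonnegative integer. In view of Lemma~\ref{lem:moments}, both claims follow once $\|(\bI-\bH_k)\bA_k\|_\Fr=\Op(\delta_{n,p})$.

The range of $\bH_k$ contains $\mathbf 1$ and the range of $\widehat\bP$. For $k\ge1$ it also contains the $k$th column $\bX_k=\widehat\bP\bX_k+\widehat\bU_k$ of $\bX$. Since $\bU_k=\bX_k-\bF b_k$, where $b_k^\top$ is the $k$th row of $\bB$, we have
\[
(\bI-\bH_k)\mathbf 1=0,\qquad(\bI-\bH_k)\bF=(\bI-\bH_k)\bQ\bF,\qquad(\bI-\bH_k)\bU_k=-(\bI-\bH_k)\bQ\bF b_k.
\]
Thus $\|(\bI-\bH_k)\bA_k\|_\Fr^2\le K(1+\Upsilon^2/\kappa)\|\bQ\bF\|^2/n$ for every $k$, and Lemma~\ref{lem:pca} applies.
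\end{proof}

\subsection*{S.2\quad Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the criteria.} For a function $g$ on $\Omega$, put
\[
\ell_{jk}(g)=\sum_{i=1}^n(\bH_k)_{ji}\,g(Y_i)-W_{jk}^\top\,\E[W_kg(Y)].
\]
By \eqref{eq:hat} and \eqref{eq:pop}, $\ell_{jk}(d^2(\cdot,\omega))=\widehat M_k(\omega,\widehat Z_{jk})-M_k(\omega,Z_{jk})$. Since $(\bA_k\bA_k^\top)_{ji}=W_{jk}^\top W_{ik}/n$, we can also write
\[
\ell_{jk}(g)=\sum_{i=1}^n(\bH_k-\bA_k\bA_k^\top)_{ji}\,g(Y_i)+W_{jk}^\top(\Pn-\E)W_kg(Y).
\]
Let $\calG$ be small and set $e_{jk}=\sup_{g\in\calG}|\ell_{jk}(g)|$. The Cauchy--Schwarz inequality and Lemmas~\ref{lem:moments} and~\ref{lem:hat} give
\begin{equation}
\label{eq:criteria}
\frac1n\sum_{j=1}^ne_{jk}\le G\|\bH_k-\bA_k\bA_k^\top\|_\Fr+\|\bA_k\|_\Fr\sup_{g\in\calG}\|(\Pn-\E)W_kg(Y)\|=\Op(\delta_{n,p}).
\end{equation}

\emph{Step 2: the fits.} Take $\calG=\{d^2(\cdot,\omega):\omega\in\Omega\}$. Write $\widehat m_{jk}=\widehat m_{\oplus,k}(\widehat Z_{jk})$, $m_{jk}=m_{\oplus,k}(Z_{jk})$ and $\rho_{jk}=d(\widehat m_{jk},m_{jk})$. Since $\widehat m_{jk}$ minimizes $\widehat M_k(\cdot,\widehat Z_{jk})$, the growth bound \eqref{eq:growth} gives
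\begin{equation}
\label{eq:basic}
c_\star\rho_{jk}^{\beta_1}\le M_k(\widehat m_{jk},Z_{jk})-M_k(m_{jk},Z_{jk})\le\ell_{jk}\big(d^2(\cdot,m_{jk})-d^2(\cdot,\widehat m_{jk})\big).
\end{equation}
The right side is at most $2e_{jk}$. By Jensen's inequality and \eqref{eq:criteria},
\[
\bar\rho_k:=\frac1n\sum_{j=1}^n\rho_{jk}\le\Big(\frac{2}{c_\star n}\sum_{j=1}^ne_{jk}\Big)^{1/\beta_1}=\Op\big(\delta_{n,p}^{1/\beta_1}\big).
\]

\emph{Step 3: the utilities.} We have $R^2_{\oplus,k}=1-S_k/V_\oplus$ and $\widehat R^2_{\oplus,k}=1-\widehat S_k/\widehat V_\oplus$, where $S_k=\E d^2(Y,m_{\oplus,k}(Z_k))$ and $\widehat S_k=n^{-1}\sum_jd^2(Y_j,\widehat m_{jk})$. By \eqref{eq:lip} and Lemma~\ref{lem:moments},
\begin{gather*}
|\widehat S_k-S_k|\le2D\bar\rho_k+|(\Pn-\E)d^2(Y,m_{\oplus,k}(Z_k))|=2D\bar\rho_k+\Op(\epsilon_{n,p}),\\
|\widehat V_\oplus-V_\oplus|\le\sup_{\omega\in\Omega}|(\Pn-\E)d^2(Y,\omega)|=\Op(\epsilon_{n,p}).
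\end{gather*}
The last bound uses that the first coordinate of $W_k$ is $1$. Since $S_k\le D^2$ and $V_\oplus\ge v$, it follows that
\begin{equation}
\label{eq:utilities}
\max_{1\le k\le p}|\widehat\Delta_k-\Delta_k|\le2\max_{0\le k\le p}|\widehat R^2_{\oplus,k}-R^2_{\oplus,k}|=\Op(1)\max_{0\le k\le p}\bar\rho_k+\Op(\epsilon_{n,p}).
\end{equation}
With Step~2, this proves \eqref{eq:main}.

If the left side of \eqref{eq:utilities} is less than $\tau_{n,p}$, then (C2) gives $\widehat\Delta_k>\tau_{n,p}$ for $k\in\calM$, while $\Delta_k\le0$ gives $\widehat\Delta_k<\tau_{n,p}$ for $k\notin\calM$. If it is less than $\Delta_{\mathrm{rank}}/2$, then every active predictor outranks every inactive one. Under the respective rate conditions, these events have probability tending to one.
\end{proof}

The proof of the main theorem is now complete. The two arguments below change only Step~2.

\begin{proof}[Proof of Remark~\ref{rem:En}]
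The oracle hat matrix $\widetilde\bH_k$ projects onto the column space of $\bA_k$. Hence \eqref{eq:identity} gives $\|\widetilde\bH_k-\bA_k\bA_k^\top\|_\Fr\le\|\bA_k^\top\bA_k-\bI\|_\Fr$. So \eqref{eq:criteria} also holds for $\widetilde e_{jk}=\sup_\omega|\widetilde M_k(\omega,Z_{jk})-M_k(\omega,Z_{jk})|$.

Both $m_{jk}$ and $\widehat m_{jk}$ minimize $\widetilde M_k(\cdot,Z_{jk})$ up to an error of $2(e_{jk}+\widetilde e_{jk})$. On $E_n$ this criterion satisfies \eqref{eq:growth} around its own minimizer, with constant $c'=\min\{c_0,\delta_0/D^{\beta_1}\}$. The triangle inequality then gives $\rho_{jk}\le2\{2(e_{jk}+\widetilde e_{jk})/c'\}^{1/\beta_1}$. Jensen's inequality and Step~3 finish the proof as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $\beta=\max\{\beta_1,2\}$. Since $\Omega$ is bounded, \eqref{eq:growth} and \eqref{eq:basic} hold with $\beta$ in place of $\beta_1$ and $c''=c_\star D^{\beta_1-\beta}$ in place of $c_\star$. Take $\calG$ to consist of the functions
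\[
g_{\omega,\omega'}=\frac{d^2(\cdot,\omega)-d^2(\cdot,\omega')}{d(\omega,\omega')+1/n},\qquad\omega,\omega'\in\Omega.
\]
By \eqref{eq:lip} they are bounded by $2D$. Moving each of $\omega,\omega'$ by at most $n^{-2}$ changes the numerator by at most $4Dn^{-2}$ and the denominator by at most $2n^{-2}$. It therefore changes $g_{\omega,\omega'}$ by at most $8D/n$. By \eqref{eq:cover}, $\calG$ is small, so \eqref{eq:criteria} applies to it.

As $\ell_{jk}$ is linear, \eqref{eq:basic} now gives $c''\rho_{jk}^\beta\le(\rho_{jk}+1/n)e_{jk}$. Hence either $\rho_{jk}\le1/n$ or $\rho_{jk}^{\beta-1}\le2e_{jk}/c''$. Since $\beta-1\ge1$, Jensen's inequality yields
\[
\bar\rho_k\le\frac1n+\Big(\frac{2}{c''n}\sum_{j=1}^ne_{jk}\Big)^{1/(\beta-1)}=\Op\big(\delta_{n,p}^{1/(\beta-1)}\big).
\]
Insert this in \eqref{eq:utilities}. The screening and ranking statements follow as before.
\end{proof}

\end{document}
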